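# Multicast versus Unicast Capacity in Wireless Networks with Broadcast and Primary Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a directed wired network, coding lets a source multicast at the smallest of its unicast capacities to the sinks. In a wireless network this fails, because different sinks need different schedules. We determine the worst-case ratio of the smallest unicast capacity to the multicast capacity, up to absolute constant factors. The setting is a single session in the lossless hypergraph model with primary interference, where a node may address any set of neighbors at the rate of the slowest link used. Let there be $k\ge2$ sinks and at most $D\ge 2$ distinct link rates at each node. If every link has the same rate in both directions, the ratio is $\Theta(\min\{D,\log k\})$. With a bounded number of rates it is therefore a constant, whatever the rates, the topology and the number of sinks. Coding, broadcast and reciprocity are all needed for this. Without coding the ratio is $\Theta(\log k\cdot\min\{D,\log k\})$, without broadcast it is $k$, and without reciprocity it is $\Theta(\sqrt k)$.**

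***Index Terms*—Multicast capacity, network coding, broadcast advantage, primary interference, hypergraph matching, reciprocity.**

## I. Introduction

The multicast theorem of network coding [2] says that the sinks of a session do not compete with one another. If each sink alone can be served at rate $U$, then all can be served at rate $U$ together. The theorem assumes fixed link capacities. In a wireless network the capacities are produced by a schedule, and the sinks do compete for the schedule. They may want a relay to transmit at different rates, or to listen to different neighbors.

Cui, Chen and Ho [1] studied coded multicast in a model that captures this competition. A broadcast transmission is a hyperarc, and under primary interference the hyperarcs active in a slot form a hypergraph matching. In their simulations the benefit of broadcast grows with the number of sinks, and in their butterfly example it is small without coding. We ask how far these benefits go. *Do broadcast and coding together restore the multicast theorem, at least approximately?*

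Let $U$ be the smallest of the unicast capacities to the $k$ sinks, each computed with its own best schedule. Serving the sinks in turn gives multicast rate $U/k$. Without broadcast nothing better can be guaranteed, as a star shows. With broadcast, the answer depends on whether the network is *reciprocal*, meaning that each link has the same rate in both directions. It also depends on the number $D$ of distinct link rates at a node. Table I gives the answer in every case.

**TABLE I.** Worst-case ratio of $U$ to the best multicast rate, for one session with at most $k\ge2$ sinks and at most $D\ge2$ link rates per node

| | Reciprocal networks | Arbitrary networks |
|---|---|---|
| Broadcast and coding | $\Theta(\min\{D,\log k\})$ | $\Theta(\sqrt k)$ |
| Broadcast, routing only | $\Theta(\log k\cdot\min\{D,\log k\})$ | $\Theta(\sqrt k)$ |
| No broadcast, with or without coding | $k$ | $k$ |

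The last row is elementary, and the first two rows are the contribution of this paper. The implied constants are absolute. They do not depend on the number of nodes, the degrees, or the ratio of the fastest to the slowest link.

The main result is the top left entry. If the radios of a reciprocal network use a fixed menu of rates, then coded multicast to any number of sinks is within a constant factor of the slowest unicast. With arbitrary rates the worst-case loss is logarithmic. The proof turns an optimal dual solution into a tree of total length one. Each node is charged for one small subtree per rate, and the $k$ unicast flows are tested against disjoint parts of the tree.

Section II discusses earlier work, and Section III sets up the model and two scheduling tools. Sections IV and V prove the guarantees with and without coding. Section VI gives the matching examples, and Section VII concludes.

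## II. Related Work

Primary interference goes back to Hajek and Sasaki [3]. The hyperarc formulation of coded multicast is developed in [4], and [1] combines the two. The guarantees in [1] compare a scheduling algorithm with the optimal multicast schedule. We instead bound the optimum itself.

Cai and Yeung [5] recently studied this optimum for acyclic networks in which all transmissions have rate one. They show that it lies between $1/2$ and $1$ when every sink is reachable, and they obtain finer results for two sinks. With one rate, our ratio is thus at most 2. Theorem 6 shows that two rates already make it $\Omega(\sqrt k)$ in acyclic networks.

The ratio of unicast to multicast capacity has been considered in other models. Ezzeldin *et al.* introduced 1-2-1 networks, whose links are scheduled point-to-point beams [6]. They showed that in the full-duplex case the ratio is not bounded by a universal constant [7]. That model has no broadcast advantage. In undirected wired networks the ratio is at most 2 [8]. Király and Lau [9] proved the corresponding orientation theorem for undirected hypergraphs, and we use it. In [8], [9] the capacities are given and only directions are chosen. Our main task is to find one set of capacities that suits all sinks and fits the time available at every node. Coding and routing have also been compared in the collision model of radio networks [10]. For the model of [1] with arbitrary rates and degrees, we know of no earlier bound on the ratio that is sublinear in $k$.

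Several techniques are borrowed. Proposition 2 uses exponential clocks, as in [11], and Proposition 3 uses the two-choice idea of cuckoo hashing [12]. Uncrossing of cuts is standard. Section V adapts the greedy methods for node-weighted Steiner trees [13], [14] and directed Steiner trees [15]. Theorem 5 stacks, at many rates, the binary set cover example of [16]; see [17] for set cover as an obstacle to packing trees. Theorem 6 uses the graph of Zosin and Khuller [18]. There it limits trees, whereas here the reception constraint makes it limit coding too.

## III. Preliminaries

### A. Network Model

A network has a finite node set $\mathcal N$ and fixed rates $r_{ij}\ge0$ for $i\ne j$. The pair $(i,j)$ is a *link* if $r_{ij}>0$. A *hyperarc* $e=(i,J)$ consists of a tail $i$ and any nonempty set $J$ of out-neighbors of $i$, called its receivers. It is lossless and has rate

$$r_e=\min_{j\in J}r_{ij}. \tag{1}$$

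We write $\mathcal A$ for the set of hyperarcs, and $v\in e$ for $v\in\{i\}\cup J$. The network is *reciprocal* if $r_{ij}=r_{ji}$ for all $i,j$. The rates in [1, eq. (39)] have the form (1), and they are reciprocal for equal powers, equal noise levels and symmetric gains.

Throughout, the links entering or leaving any one node have at most $D$ distinct rates. Different nodes may use different rates. Logarithms are to base 2, and $H_k=1+\frac12+\dots+\frac1k$.

A *hypergraph matching* is a set of pairwise node-disjoint hyperarcs. A *schedule* is a vector $\tau\in\mathbb R_+^{\mathcal A}$ that is a convex combination of incidence vectors of hypergraph matchings. Thus $\tau_e$ is the fraction of time for which $e$ is active. A vector $\tau\ge0$ is *load-feasible* if

$$\sum_{e\ni v}\tau_e\le1\qquad\forall v\in\mathcal N. \tag{2}$$

Every schedule is load-feasible, but the converse is false.

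### B. Multicast and Unicast Capacities

There is a source $s$ and a set $\mathcal T\subseteq\mathcal N\setminus\{s\}$ of $k$ sinks, all reachable from $s$. A *cut* is a set $Y\subseteq\mathcal N\setminus\{s\}$ that contains a sink. A hyperarc $(i,J)$ *enters* $Y$ if $i\notin Y$ and $J\cap Y\neq\emptyset$. With coding, the rate supported by $\tau$ is [2], [4], [5]

$$C(\tau)=\min_{\text{cuts }Y}\ \sum_{e\text{ enters }Y}r_e\tau_e. \tag{3}$$

A *route* is a set $F$ of hyperarcs through which $s$ reaches every sink. Without coding, the supported rate is

$$R(\tau)=\max\Big\{\sum_F x_F:\ x\ge0,\ \sum_{F\ni e}x_F\le r_e\tau_e\ \ \forall e\Big\}. \tag{4}$$

Let $C$ and $R$ be the maxima of (3) and (4) over schedules. Then $C$ is the largest single-source rate in the capacity region of [1]. Let $U_t$ be the value of $C$ when $t$ is the only sink, and let $U=\min_tU_t$. Clearly $R\le C\le U$.

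*Definition 1 (**admissible flow**):* A flow $f\ge0$ on the links is admissible if

$$\sum_{j:\,r_{vj}>0}\frac{f_{vj}}{r_{vj}}+\sum_{j:\,r_{jv}>0}\frac{f_{jv}}{r_{jv}}\le1\qquad\forall v\in\mathcal N.$$

Let $\hat U$ be the largest number such that every sink $t$ has an admissible $s$–$t$ flow of that value.

*Proposition 1:* We have $U\le\hat U$. Moreover, suppose that $\psi\in\mathbb R^{\mathcal N}$ and $\pi\in\mathbb R_+^{\mathcal N}$ satisfy $r_{ij}(\psi_i-\psi_j)\le\pi_i+\pi_j$ on every link. Then

$$\hat U(\psi_s-\psi_t)\le\sum_v\pi_v\qquad\forall t\in\mathcal T. \tag{5}$$

*Proof:* Take an optimal schedule for the single sink $t$. By max-flow min-cut, there is an $s$–$t$ flow of value $U_t$ that sends $g_{ej}$ over $e=(i,J)$ to $j\in J$, where $\sum_jg_{ej}\le r_e\tau_e$. Since $r_{ij}\ge r_e$, we can activate each link $(i,j)$ for time $g_{ej}/r_{ij}$ within the time allotted to $e$. The resulting link flow is admissible, so $U\le\hat U$.

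For an admissible $s$–$t$ flow $f$ of value $\hat U$,

$$\hat U(\psi_s-\psi_t)=\sum_{(i,j)} f_{ij}(\psi_i-\psi_j)\le\sum_{(i,j)}\frac{f_{ij}}{r_{ij}}(\pi_i+\pi_j)\le\sum_v\pi_v .\qquad\square$$

The proof also shows that unicast never needs broadcast. Time sharing therefore achieves $U/k$ with neither broadcast nor coding. In a star with center $s$, unit rates and $k$ sinks as leaves, $U=1$ and the rate without broadcast is $1/k$. This gives the last row of Table I.

### C. From Node Loads to Schedules

A load-feasible vector can be turned into a schedule at a constant loss in rate, provided that we may shrink the receiver sets.

*Proposition 2:* If $\tau$ is load-feasible, then $C\ge C(\tau)/2$.

*Proof:* Give each hyperarc with $\tau_e>0$ an independent exponential clock of rate $\tau_e$. Each node selects the earliest hyperarc containing it, if there is one. If $e=(i,J)$ is selected by $i$, activate $(i,J')$, where $J'$ is the set of receivers that selected $e$; do nothing if $J'$ is empty. The activated hyperarcs form a random hypergraph matching, which defines a schedule.

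Suppose that $e$ enters a cut $Y$, and fix $j\in J\cap Y$. By (2), the clocks of the hyperarcs containing $i$ or $j$ have total rate at most 2. So both nodes select $e$ with probability at least $\tau_e/2$. In that event $(i,J')$ enters $Y$ and has rate at least $r_e$. Summing over $e$ proves the claim. □

Without coding it is not enough that each receiver hears some of the packets. Every receiver needs the same packets. We arrange this by sending each packet at most twice.

*Proposition 3:* If $\tau$ is load-feasible, then $R\ge R(\tau)/16$.

*Proof:* Take a frame with two halves of $M$ slots each. Create $n_e=\lfloor M\tau_e/4\rfloor$ tokens for each hyperarc $e$. Each token independently picks one uniform slot in each half. The tokens whose hyperarcs contain a node $v$ are the edges of a bipartite multigraph $G_v$ on the slots. By (2), $G_v$ has at most $M/4$ edges.

First discard each token that shares a slot with another token in the graph of its tail. This has probability at most $2(M/4)/M=1/2$. Then discard one token from each remaining cycle of each $G_v$. The expected number of cycles in $G_v$, including those of length two, is at most

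$$\sum_{l\ge1}(M/4)^{2l}M^{-2l}<1.$$

Hence at least $n_e/2-|\mathcal N|$ tokens of $e$ survive in expectation.

The surviving part of $G_v$ is a forest, in which the tokens with tail $v$ are isolated edges. Root each component and assign each edge to its child endpoint. In this way $v$ assigns to each of its tokens one of that token's two slots, using no slot twice. In each of its two slots, a surviving token of $(i,J)$ transmits from $i$ to those receivers that assigned it this slot. Every slot then carries a hypergraph matching. Averaging over slots and random choices gives a schedule.

Each surviving token of $(i,J)$ determines a partition $\sigma$ of $J$ into at most two parts. Let $\lambda_{e\sigma}$ be the expected number of surviving tokens of $e$ with partition $\sigma$, divided by $2M$. On behalf of $(e,\sigma)$, the schedule activates the hyperarc from $i$ to each part of $\sigma$ for time $\lambda_{e\sigma}$, at rate at least $r_e$. Also $\sum_\sigma\lambda_{e\sigma}\ge\tau_e/16-O(1/M)$.

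Now take an optimal solution of (4) for $\tau$. In each route replace $e$ by the hyperarcs of a partition $\sigma$, chosen with probability proportional to $\lambda_{e\sigma}$. The result is still a route. After scaling by $1/16-O(1/M)$, the averaged solution fits the new schedule. Let $M\to\infty$. □

## IV. Multicast with Broadcast Advantage and Network Coding

*Theorem 1:* Every reciprocal network satisfies $U\le\hat U\le\alpha C$, where

$$\alpha=\min\{12D,\ 48(\lceil\log k\rceil+5)\}.$$

The network is reciprocal throughout this section. We first remove the directions of the hyperarcs, and then analyze the dual of the resulting linear program.

### A. An Undirected Formulation

A set $Y$ *splits* $e$ if $e$ has a node in $Y$ and a node outside $Y$. Let $\tilde C$ be the optimal value of

$$\begin{aligned}
\max_{x,\ \tau\ge0}\quad &x\\
\text{s.t.}\quad&\sum_{e:\,Y\text{ splits }e}r_e\tau_e\ge x&&\text{for every cut }Y,\\
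&2\sum_{e:\,v\text{ is the tail}}\tau_e+\sum_{e:\,v\text{ is a receiver}}\tau_e\le1&&\forall v\in\mathcal N.
\end{aligned}\tag{6}$$

We use the following published result.

*Orientation Theorem (Király and Lau [9]):* Consider an undirected hypergraph, with parallel hyperedges allowed, and a set of terminals containing a root $s$. Suppose that every node set separating two terminals splits at least $2q$ hyperedges, where $q$ is a positive integer. Then one node of each hyperedge can be made its tail, and the others its receivers, so that $s$ has $q$ hyperarc-disjoint directed paths to each other terminal.

*Proposition 4:* $C\ge\tilde C/4$.

*Proof:* Let $\tau$ be optimal in (6), and let $M$ be large. For each $e=(i,J)$, take $\lfloor Mr_e\tau_e\rfloor$ copies of the undirected hyperedge $\{i\}\cup J$. The terminals are $s$ and the sinks. A set separating two terminals is a cut or the complement of one, so it splits at least $M\tilde C-|\mathcal A|$ copies. By the Orientation Theorem, we can orient the copies so that every cut is entered by at least $M\tilde C/2-O(1)$ of them.

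Consider a copy of $(i,J)$. If its new tail is $i$, allot time $1/(Mr_e)$ to $(i,J)$. If its new tail is $j\in J$, allot this time to each of $(j,\{i\})$ and $(i,J\setminus\{j\})$, omitting the latter if it has no receivers. By reciprocity these hyperarcs have rate at least $r_e$. Whenever the oriented copy enters a cut, one of the hyperarcs replacing it does too.

Each copy uses $i$ at most twice and each node of $J$ once. By (6), the resulting vector $\tau'$ is load-feasible. It satisfies $C(\tau')\ge\tilde C/2-O(1/M)$. Apply Proposition 2 and let $M\to\infty$. □

### B. The Dual as a Tree

By linear programming duality, there are node prices $p_v\ge0$ and cut weights $y_Y\ge0$ such that $\sum_vp_v=\tilde C$, $\sum_Yy_Y=1$, and

$$\sum_{Y\text{ splits }e}y_Y\le\frac{2p_i+\sum_{j\in J}p_j}{r_e}\qquad\forall e=(i,J). \tag{7}$$

We regard a tree with edge lengths as a continuous object whose edges are segments. We write $[z,z']$ for the path between two points, and $|\cdot|$ for total length.

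*Proposition 5:* There are a tree $\Gamma$ of total length one and a map $\phi:\mathcal N\to\Gamma$ with the following properties.

1. $\Gamma$ is the union of the paths $[\phi(s),\phi(t)]$, $t\in\mathcal T$.
2. For each $e=(i,J)$, the subtree spanned by the points $\phi(v)$, $v\in e$, has length at most $(2p_i+\sum_{j\in J}p_j)/r_e$.

*Proof:* Keep $p$ fixed. Among all $y\ge0$ of total weight one that satisfy (7), choose one minimizing $\sum_Yy_Y\,|Y|\,|\mathcal N\setminus Y|$, where the bars here denote cardinality. We claim that any two cuts of positive weight are nested or disjoint.

Suppose that $Y$ and $Z$ are not. If $Y\cap Z$ contains a sink, move a small equal weight from $Y,Z$ to the cuts $Y\cap Z$ and $Y\cup Z$. Otherwise both $Y\setminus Z$ and $Z\setminus Y$ contain sinks, and we move the weight to these two cuts. The indicator that a set splits $e$ is submodular and invariant under complementation, so either move preserves (7). The four sets $Y\cap Z$, $Y\setminus Z$, $Z\setminus Y$ and $\mathcal N\setminus(Y\cup Z)$ are nonempty, the last because it contains $s$. Hence either move strictly decreases the minimized sum, a contradiction.

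Let the vertices of $\Gamma$ be the cuts of positive weight, together with a root $\mathcal N$. Join each cut $Y$ to the smallest vertex properly containing it, by an edge of length $y_Y$. Let $\phi(v)$ be the smallest vertex containing $v$. Then $\phi(s)$ is the root, and property 1 holds because every cut contains a sink. The edge above $Y$ lies in the subtree spanned by the image of $e$ exactly when $Y$ splits $e$. So property 2 is (7). □

The bound in property 2 involves the prices of all the receivers. The key step replaces it by a bound that involves one price only.

*Proposition 6:* For each node $v$ and each link rate $r$ at $v$, there is a subtree $W_v(r)$ containing $\phi(v)$ such that

$$|W_v(r)|\le 3p_v/r. \tag{8}$$

These subtrees can be chosen so that every link $(u,v)$, of rate $r$, satisfies

$$[\phi(u),\phi(v)]\subseteq W_u(r)\cup W_v(r). \tag{9}$$

*Proof:* Fix $v$ and $r$. Consider the neighbors $u$ with $r_{vu}=r$ and $|[\phi(v),\phi(u)]|>p_u/r$. For each of them, let $z_u$ be the point of this path at distance $p_u/r$ from $\phi(u)$. Define

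$$K_v(r)=\{\phi(v)\}\cup\bigcup_u[\phi(v),z_u].$$

We claim that $|K_v(r)|\le2p_v/r$. This is clear if there is no such neighbor. Otherwise choose an inclusion-minimal set $J$ of these neighbors that gives the same union, and view $\Gamma$ for the moment as rooted at $\phi(v)$. By minimality, for distinct $u,u'\in J$ the point $z_u$ does not lie on $[\phi(v),z_{u'}]$. The omitted segment $(z_u,\phi(u)]$ consists of strict descendants of $z_u$. The omitted segments for $u\in J$ are therefore disjoint from each other and from $K_v(r)$. Property 2, applied to $(v,J)$, gives

$$|K_v(r)|+\sum_{u\in J}\frac{p_u}{r}\le\frac{2p_v+\sum_{u\in J}p_u}{r}.$$

The prices of the receivers cancel, which proves the claim.

Let $W_v(r)$ be the union of $K_v(r)$ with the first $p_v/r$ units of the path from $\phi(v)$ to $\phi(s)$, or with that whole path if it is shorter. Then (8) holds.

For (9), take $z\in[\phi(u),\phi(v)]$. It lies on $[\phi(u),\phi(s)]$ or on $[\phi(v),\phi(s)]$. By reciprocity the two cases are symmetric, so assume the first. If $z$ is within distance $p_u/r$ of $\phi(u)$, then $z\in W_u(r)$. Otherwise $z\in[\phi(v),z_u]\subseteq K_v(r)$. □

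### C. Comparison with the Unicast Flows

*Proof of Theorem 1:* Number the sinks $t_1,\dots,t_k$. For $0\le a\le k$, let $\Gamma_a$ be the subtree spanned by $\phi(s),\phi(t_1),\dots,\phi(t_a)$. Fix $\delta\ge0$. For $a\ge1$, let $Q_a$ be the set of points of $\Gamma_a$ at distance more than $\delta$ from $\Gamma_{a-1}$. Then $Q_a\subseteq[\phi(s),\phi(t_a)]$, points in different sets $Q_a$ are more than $\delta$ apart, and

$$\sum_a|Q_a|\ge1-k\delta.$$

For each $a$ define

$$\psi_v^a=-\big|Q_a\cap[\phi(s),\phi(v)]\big|,\qquad \pi_v^a=\max_r\ r\,|Q_a\cap W_v(r)|.$$

The maximum is over the link rates at $v$, and is zero if $v$ is isolated. By (9), every link $(u,v)$ satisfies

$$r_{uv}(\psi^a_u-\psi^a_v)\le r_{uv}\big|Q_a\cap[\phi(u),\phi(v)]\big|\le\pi_u^a+\pi_v^a.$$

Also $\psi^a_s-\psi^a_{t_a}=|Q_a|$. Applying (5) to each sink and adding gives

$$(1-k\delta)\,\hat U\le\sum_v\sum_a\pi_v^a. \tag{10}$$

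The sets $Q_a$ are disjoint. So by (8), each rate $r$ at $v$ satisfies

$$\sum_a r\,|Q_a\cap W_v(r)|\le\min\{3p_v,\ r\}. \tag{11}$$

Take $\delta=0$ first. Summing (11) over at most $D$ rates gives $\sum_a\pi_v^a\le3Dp_v$. By (10) and Proposition 4, $\hat U\le3D\tilde C\le12DC$.

For the second bound, suppose first that all link rates are integer powers of two, and take $\delta=1/(2k)$. Divide the rates at $v$ into three groups, and bound $\pi_v^a$ by the sum of the maxima over the groups.

- *Rates $r\ge12kp_v$.* By (8), all their subtrees lie within distance $\delta/2$ of $\phi(v)$. Together they meet at most one $Q_a$. This group contributes at most $3p_v$ to $\sum_a\pi^a_v$.
- *Rates $r<3p_v$.* By (11), they contribute at most their sum, which is at most $6p_v$.
- *Rates $3p_v\le r<12kp_v$.* There are at most $\lceil\log k\rceil+2$ of them. By (11), each contributes at most $3p_v$.

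Thus $\sum_a\pi_v^a\le3(\lceil\log k\rceil+5)p_v$. Now (10) and Proposition 4 give $\hat U\le24(\lceil\log k\rceil+5)C$.

For general rates, round each link rate down to a power of two. This preserves reciprocity, reduces $\hat U$ by a factor of at most 2, and does not increase $C$. The theorem follows. □

A session in [1] may have several sources. The theorem extends to this case.

*Corollary 1:* In a reciprocal network, let a session have sources $s\in\mathcal S$ with rates $x_s$, and $k$ sinks outside $\mathcal S$. Suppose that for each sink, some schedule delivers all these rates to that sink. Then the rates $x_s/(1+2\alpha)$ can be delivered to all sinks together with coding.

*Proof:* Let $X=\sum_sx_s$, and fix a sink $t_0$. As in Proposition 1, each sink $t$ has an admissible flow $f^t$ with supplies $x_s$ and demand $X$ at $t$. The average of $f^t$ and the reversal of $f^{t_0}$ is an admissible $t_0$–$t$ flow of value $X/2$. By Theorem 1, $t_0$ can multicast to the other sinks at rate $X/(2\alpha)$. Spend a fraction $1/(1+2\alpha)$ of the time collecting data at $t_0$, and the rest multicasting it. □

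## V. Multicast Without Network Coding

*Theorem 2:* Every reciprocal network satisfies $U\le224\,H_k\min\{D+1,H_k\}\,R$.

*Theorem 3:* Every network, reciprocal or not, satisfies $U\le1024\sqrt k\,R$.

### A. Problem Formulation

Let $P$ be the maximum of $R(\tau)$ over load-feasible vectors. Then $0<P\le16R$ by Proposition 3. Equivalently, $P$ is the maximum of $\sum_Fx_F$ over $x\ge0$ subject to

$$\sum_Fx_F\sum_{e\in F:\,v\in e}\frac1{r_e}\le1\qquad\forall v\in\mathcal N.$$

By duality, there are prices $p_v\ge0$ with $\sum_vp_v=P$ under which *every route costs at least one*. Here a hyperarc $e$ costs $\sum_{v\in e}p_v/r_e$, and a set of hyperarcs costs the sum of their costs. We bound $P$ from below by constructing a cheap route.

Let $d(v,t)$ be the cost of a cheapest path of links from $v$ to $t$, or $\infty$ if there is none. Fix a radius $\rho>0$ and a set $S$ of $m$ sinks. For a node $v$ and $t\in S$, put $\beta_v^t=\infty$ if $d(v,t)<\rho$. Otherwise put

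$$\beta_v^t=\max\{r_{vw}:\ d(w,t)<\rho,\ \ p_w\le\rho\,r_{vw}\},$$

where the maximum is over links $(v,w)$ and an empty maximum is zero.

*Definition 2 (**fan**):* A $j$-fan at $v$ is a set of $j$ sinks $t\in S$, each satisfying $\beta_v^t>0$ and $p_v\le j\rho\beta_v^t$.

Write $\beta_v^{(1)}\ge\dots\ge\beta_v^{(m)}$ for the sorted values of $\beta_v^t$. If $j\le m$ and there is no $j$-fan at $v$, then

$$\rho\beta_v^{(j)}\le p_v/j. \tag{12}$$

*Proposition 7:* A node $v$ reaches all sinks of a $j$-fan at $v$ through hyperarcs of total cost at most $5j\rho$. If the network is reciprocal and $j\ge2$, then any sink of the fan reaches all the others at cost at most $7j\rho$.

*Proof:* For each sink of the fan with finite $\beta_v^t$, choose a node $w_t$ attaining the maximum. If there are such sinks, let $b$ be the smallest of their values $\beta_v^t$, so that $p_v/b\le j\rho$. For each integer $a\ge0$, use one hyperarc from $v$ to the chosen nodes $w$ with $2^ab\le r_{vw}<2^{a+1}b$, if any exist.

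The tail contributes at most $\sum_ap_v/(2^ab)\le2j\rho$ to the cost of these hyperarcs. Each chosen node contributes at most $2p_w/r_{vw}\le2\rho$. Every sink of the fan is then reached from $w_t$ or from $v$ by a path of cost less than $\rho$. The total is at most $5j\rho$.

In a reciprocal network, each sink of the fan has $d(t,v)=d(v,t)\le(j+2)\rho\le2j\rho$. This gives the second claim. □

*Proposition 8:* If $d(s,t)\ge\rho$ for all $t\in S$, then

$$m\rho\,\hat U\le\sum_v\sum_{t\in S}\min\{p_v,\rho\beta_v^t\}. \tag{13}$$

*Proof:* Fix $t\in S$, and put $\psi_v=\min\{d(v,t),\rho\}$ and $\pi_v=\min\{p_v,\rho\beta_v^t\}$. We check the hypothesis of Proposition 1 on a link $(v,w)$. If $d(w,t)\ge\rho$, then $\psi_v-\psi_w\le0$. Otherwise $\pi_w=p_w$, and

$$r_{vw}(\psi_v-\psi_w)\le\min\{p_v+p_w,\ \rho r_{vw}\}.$$

If $p_w>\rho r_{vw}$, the right side is at most $\pi_w$. If not, then $\beta_v^t\ge r_{vw}$, and the right side is at most $\pi_v+\pi_w$. Since $\psi_s-\psi_t=\rho$, summing (5) over $t\in S$ gives (13). □

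### B. Reciprocal Networks

*Proof of Theorem 2:* Put $\eta=\min\{D+1,H_k\}$ and fix $\theta>1$. Start with $S=\mathcal T$ and no hyperarcs. We add hyperarcs and remove sinks from $S$, keeping every removed sink reachable from some node of $S\cup\{s\}$. When $|S|=m$, we use the radius

$$\rho=\rho_m=\frac{\theta\eta P}{m\hat U}.$$

We claim that some $t\in S$ has $d(s,t)<\rho$, or some node has a $j$-fan with $j\ge2$. Suppose that there is no such fan. By (12), the inner sum in (13) is at most $H_mp_v$.

The inner sum is also at most $(D+1)p_v$. Indeed, its first sorted term is at most $p_v$. The numbers $\beta_v^{(j)}$ with $j\ge2$ are finite by (12), so they take at most $D$ nonzero values. If one of these values last occurs at index $j$, its terms add up to at most $j\cdot p_v/j=p_v$.

The right side of (13) is therefore at most $\eta P<m\rho\hat U$. So the hypothesis of Proposition 8 fails, and the claim holds.

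If $d(s,t)<\rho$, add a cheapest $s$–$t$ path and remove $t$. Otherwise take a $j$-fan with $j\ge2$, keep one of its sinks, connect it to the other $j-1$ by Proposition 7, and remove those. The cost per removed sink is at most $7j\rho_m/(j-1)\le14\rho_m$. When $S$ is empty, the added hyperarcs form a route. Since $\rho_m$ increases as $m$ decreases, and every route costs at least one,

$$1\le14\sum_{m=1}^k\rho_m=\frac{14\,\theta\eta H_kP}{\hat U}.$$

Let $\theta\to1$, and use $P\le16R$ and $U\le\hat U$. □

### C. Arbitrary Networks

*Proof of Theorem 3:* Put $\Delta=2P/\hat U$. An admissible flow has total cost $\sum f_{ij}(p_i+p_j)/r_{ij}\le P$. So in a path decomposition of an admissible $s$–$t$ flow of value $\hat U$, the paths of cost at most $\Delta$ carry at least $\hat U/2$.

Delete all nodes $v$ with $d(s,v)>\Delta$, and work in the remaining network. Every node in it is still reached from $s$ at cost at most $\Delta$. Every sink still has an admissible flow of value $\hat U/2$. Hence Proposition 8 applies with $\hat U/2$ in place of $\hat U$.

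Let $S$ be the set of sinks not yet connected, and let $m=|S|$. Use $\rho=3\Delta/\sqrt m$ and $j=\lceil\sqrt m\,\rceil$. If there is no $j$-fan, then by (12) the inner sum in (13) is at most

$$(j-1)p_v+mp_v/j\le2\sqrt m\,p_v .$$

But $m\rho\hat U/2=3\sqrt m\,P$. Thus some $t\in S$ has $d(s,t)<\rho$, or there is a $j$-fan. In the first case connect $s$ to $t$. In the second case connect $s$ to all sinks of the fan, at cost at most $\Delta+5j\rho$.

In both cases the cost per connected sink is at most $16\Delta/\sqrt m$. Repeating this gives a route, so

$$1\le\sum_{m=1}^k\frac{16\Delta}{\sqrt m}\le\frac{64\sqrt k\,P}{\hat U}.$$

Use $P\le16R$ and $U\le\hat U$. □

## VI. Worst-Case Networks

We now show that Theorems 1–3 are tight up to constant factors.

### A. A Hierarchical Network

*Theorem 4:* For every integer $L\ge2$, there is a reciprocal network with $2^L$ nodes, $2^L-1$ sinks and $L$ link rates in which $U/C\ge(L-1)/8$.

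*Proof:* The nodes are the binary strings of length $L$. One is the source and all others are sinks. Let $h(u,v)$ be $L$ minus the length of the longest common prefix of $u$ and $v$. For $u\neq v$, put $r_{uv}=2^{-h(u,v)}$.

Fix a sink $t$, and let $g=h(s,t)$. If $g=1$, the direct link has rate $1/2$. Otherwise put $A_h=\{v:h(s,v)=h\}$ and $B_h=\{v:h(t,v)=h\}$. These sets have size $2^{h-1}$ for $h\ge1$. Send data through the disjoint layers

$$A_0,A_1,\dots,A_{g-1},B_{g-1},\dots,B_1,B_0,$$

keeping it evenly spread within each layer.

One unit of data takes time 2 from $A_0$ to $A_1$. For $1\le h\le g-2$, each node of $A_h$ divides its $2^{1-h}$ units between two nodes of $A_{h+1}$ assigned to it. The rate is $2^{-h-1}$, so this takes time 4. The middle step uses a perfect matching and also takes time 4. The remaining steps are the mirror image. Running the odd and even steps alternately gives $U\ge1/8$.

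For multicast, consider the cuts $Y$ that consist of all strings with a given prefix of length $L-h$ and do not contain $s$, where $0\le h<L$. Give such a cut the weight $2^h$. The total weight is

$$\sum_{h=0}^{L-1}(2^L-2^h)\ge(L-1)2^L.$$

The cuts that contain $j$ but not $i$ have total weight at most $\sum_{h<h(i,j)}2^h<1/r_{ij}$. So the cuts entered by $e=(i,J)$ have total weight at most $|J|/r_e$. For an optimal schedule, the weighted sum of the cut bounds in (3) gives

$$(L-1)2^L\,C\le\sum_{e=(i,J)}|J|\,\tau_e\le2^L,$$

where the last step uses (2). Hence $C\le1/(L-1)$. □

*Remark:* A logarithmic gap also occurs with the rate formula $\log(1+\text{distance}^{-2})$, which is the one simulated in [1] up to scaling. Place the string $b_L\cdots b_1$ at the point $\sum_hb_h\ell_h$ of a line, where $\ell_h=4^{-2^{L-h}}$. Two nodes with $h(u,v)=h$ are at a distance between $2\ell_h/3$ and $4\ell_h/3$. Their rate is therefore between $3\cdot2^{L-h}$ and $6\cdot2^{L-h}$, so $U/C\ge(L-1)/16$. This placement needs a very large range of distances.

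### B. A Network in Which Routing Loses Another Logarithm

*Theorem 5:* For all integers $1\le g\le L$, there is a reciprocal network with fewer than $2g2^L$ sinks and $g+1$ link rates in which $U/R\ge gL/16$.

*Proof:* Join the source to $2^L$ relays by links of rate one. For each *level* $h\in\{L-g+1,\dots,L\}$, partition the relays into $2^{L-h}$ blocks of size $2^h$, and identify each block with $\mathbb F_2^h$. For each affine hyperplane $A$ of each block, create a sink $t_A$ and one new helper node for every relay in $A$. Join each helper to its relay at rate $2^{-h}$ and to $t_A$ at rate one. All links have the same rate in both directions. Level $h$ has $2^{L-h}\cdot2(2^h-1)<2\cdot2^L$ sinks.

To send one unit of data to $t_A$, divide it equally among the $2^{h-1}$ relays of $A$. The source needs time 1. The relays forward to their helpers in parallel in time 2, and the sink collects in time 1. Thus $U\ge1/4$.

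Now let $F$ be a route. For each level $h$, let $X_h$ be the set of relays that are tails of hyperarcs in $F$ of rate at most $2^{-h}$. Some hyperarc of $F$ enters the set formed by $t_A$ and its helpers. Hence $X_h$ meets every affine hyperplane of every block at level $h$. A set of at most $h$ points of $\mathbb F_2^h$ lies in an affine hyperplane, and so misses the complementary one. It follows that $|X_h|\ge(h+1)2^{L-h}$.

If $h^*$ is the highest level for which a given relay belongs to $X_{h^*}$, then this relay is the tail of some $e\in F$ with $1/r_e\ge2^{h^*}\ge\sum_{h\le h^*}2^{h-1}$. Therefore

$$\sum_{\substack{e\in F\\ \text{tail is a relay}}}\frac1{r_e}\ \ge\ \sum_h2^{h-1}|X_h|\ \ge\ 2^{L-1}\sum_h(h+1)\ \ge\ \frac{2^LgL}{4}.$$

Multiply by $x_F$ and sum over an optimal solution of (4) for an optimal schedule. The left side becomes at most the total transmission time of the relays, which is at most $2^L$. Hence $R\le4/(gL)$. □

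For $g=1$ this network has two rates. Routing loses a factor $\Omega(\log k)$ in it, while by Theorem 1 coding loses a factor of at most 24.

### C. A Nonreciprocal Network

*Theorem 6:* For every $k\ge4$, there is an acyclic network with $k$ sinks and two link rates in which $U/C\ge(\sqrt k-1)/4$.

*Proof:* Put $a=\lfloor\sqrt k\rfloor$ and $Q=\binom{k-1}{a}$. Create a node for each $a$-element subset $A$ of $\mathcal T$ and for each $(a+1)$-element subset $B$. The links are:

- $s\to A$ for every $A$, with rate $2Q$;
- $A\to B$ whenever $A\subset B$, with rate 1;
- $B\to t$ whenever $t\in B$, with rate $2Q$.

A sink $t$ has $Q$ internally disjoint paths $s\to A\to A\cup\{t\}\to t$, one for each $A\not\ni t$. Sending one unit along each takes total time $\frac12+1+\frac12$. Thus $U\ge Q/2$.

Fix an optimal multicast schedule, and let $\lambda(A,B)$ be the fraction of time for which $B$ receives from $A$. Consider the cut $\{t\}\cup\{B:t\in B\}$. Every hyperarc entering it has rate one and has some $A$ as its tail. The tails with $t\in A$ contribute at most $\binom{k-1}{a-1}$. If $t\notin A$, the hyperarc must have $A\cup\{t\}$ as a receiver. Hence

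$$C\le\binom{k-1}{a-1}+\sum_{B\ni t}\lambda(B\setminus\{t\},B).$$

Each $B$ receives from one node at a time, so $\sum_{t\in B}\lambda(B\setminus\{t\},B)\le1$. Averaging over $t$ gives

$$C\le\binom{k-1}{a-1}+\frac1k\binom{k}{a+1}=Q\Big(\frac a{k-a}+\frac1{a+1}\Big)\le\frac{2Q}{\sqrt k-1}.\qquad\square$$

We can now complete Table I. The upper bounds in its first two rows are Theorems 1–3, together with $R\le C$. For the lower bounds we may assume $k\ge4$, since every ratio is at least one. In Theorem 4 take $L=\min\{D,\lfloor\log k\rfloor\}$. In Theorem 5 take $L=\lfloor\frac12\log k\rfloor$ and $g=\min\{D-1,L\}$, so that there are fewer than $2L2^L\le4^L\le k$ sinks. Theorem 6 and $R\le C$ give both lower bounds for arbitrary networks.

## VII. Conclusion

For a single session in the lossless hypergraph model with primary interference, we have determined up to constant factors how much of the slowest unicast rate can be guaranteed to all sinks at once. In reciprocal networks, broadcast reduces the worst-case loss from $k$ to a polylogarithmic factor, and coding removes one further factor of $\log k$. What remains is $\Theta(\min\{D,\log k\})$, which is constant when each node uses a bounded number of rates. Without reciprocity the loss is $\Theta(\sqrt k)$ already for two rates, and coding does not change its order.

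These results concern optimal schedules, and do not improve the guarantee of any particular distributed algorithm. The constants have not been optimized, so for small groups the bound $U/k$ from time sharing is stronger than ours. We leave open the best constant for a given number of rates, and the corresponding question for several simultaneous sessions.
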